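\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\be}{\mathbf e}
\newcommand{\eps}{\varepsilon}

\title[Control of a herd by circumvention alone]{Exact control of many evaders by circumvention alone in the ``guidance by repulsion'' model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Guidance by repulsion, herding, exact controllability, minimal time}

\begin{document}

\begin{abstract}
In the guidance-by-repulsion model, Ko and Zuazua showed that one driver can bring one evader to any point after a long time, provided that their friction coefficients agree. We treat one driver and any number of evaders, with arbitrary positive friction coefficients. We assume that the potentials acting on the evaders blow up at contact, and that the driver's repulsion is positive, monotone near contact and vanishes at infinity. The pursuit strength $\kappa^p$ is fixed, so the only input is the scalar circumvention control.

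Let $\nu_d$ be the driver's friction and $\gamma_m$ its pursuit stiffness at long range, and put
\[ T_*=\pi/\sqrt{\kappa^p\gamma_m-\nu_d^2/4}, \]
with $T_*=\infty$ if the radicand is not positive. For every $T>T_*$, the evaders can be placed exactly at arbitrary distinct points at time $T$, from every collision-free state with the driver off the barycenter. The control takes three values $0,\pm\bar\kappa$, where $\bar\kappa$ depends on the data. For every $T<T_*$, this fails from some initial states. For each number $N\ge2$ of evaders, we also give a critically damped example where no circumvention control ever breaks up the herd.
\end{abstract}

\maketitle

\section{Introduction}

In a herding problem, the agents that we want to move, the \emph{evaders}, receive no input. They only run away from a \emph{driver}. In the guidance-by-repulsion model of Escobedo, Iba\~nez and Zuazua \cite{EIZ}, the driver is not free either. It is pulled toward the evaders by a pursuit force, and it is steered by a circumvention force perpendicular to this pull.

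Ko and Zuazua \cite{KZ} formulated this model for many agents. Their controllability theorem \cite[Theorem 2.3]{KZ} concerns one driver and one evader with equal friction coefficients. It states that, with constant pursuit, an off-bang-off circumvention control brings the evader to any given point at some time. Larger herds are studied there numerically. Unequal friction coefficients are listed as an open problem, and \cite[Remark 2.2]{KZ} leaves open whether large controls allow an arbitrarily short time.

We address these three questions for one driver, under the assumptions (A1)--(A3) below and with a control amplitude that depends on the data. The pursuit stays constant, so a single scalar function has to determine the $2N$ coordinates of $N$ evaders. We show that it can do so, and we identify the time needed when all initial states are allowed. It is the half-period of the damped oscillator that describes the driver far from the herd.

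Section \ref{sec:form} sets up the model and Section \ref{sec:rel} reviews earlier work. The theorems are stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}. Section \ref{sec:con} lists what remains open.

\subsection{Problem formulation and control strategies}\label{sec:form}

Let $y\in\R^2$ be the position of the driver and $x=(x_1,\dots,x_N)$ the positions of the evaders. We write
\[ c=\frac1N\sum_{i=1}^N x_i,\qquad u=y-c,\qquad (u_1,u_2)^\perp=(-u_2,u_1). \]
The model of \cite{KZ} with one driver is
\begin{equation}\label{sys}
\begin{cases}
\ddot y=-\kappa^p f_d(|u|)u+\kappa^c(t)u^\perp-\nu_d\dot y,\\
\ddot x_i=K(x_i-y)+G_i(x)-\nu_i\dot x_i,\qquad i=1,\dots,N,
\end{cases}
\end{equation}
where
\[ K(z)=f_e(|z|)z,\qquad G_i(x)=\frac1N\sum_{k\ne i}\psi_e(|x_k-x_i|)(x_k-x_i). \]
The sign of $G_i$ follows the list of forces in \cite[Section 1.1]{KZ}, so that $\psi_e<0$ means repulsion. The constants $\kappa^p,\nu_d,\nu_1,\dots,\nu_N$ are positive and otherwise arbitrary. The control is $\kappa^c$. Put
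\[ g(r)=rf_e(r),\qquad \Phi(r)=\int_r^1 g(s)\,ds,\qquad \Psi(r)=\int_1^r s\psi_e(s)\,ds. \]
We make the following assumptions.
\begin{itemize}
\item[(A1)] The function $f_d:[0,\infty)\to[0,\infty)$ is locally Lipschitz, and $f_d(r)\to\gamma_m\in(0,\infty)$ as $r\to\infty$.
\item[(A2)] The function $f_e:(0,\infty)\to(0,\infty)$ is locally Lipschitz, and $\Phi(r)\to+\infty$ as $r\to0$. The force $g$ is nonincreasing near $0$ and tends to $0$ at infinity.
\item[(A3)] The function $\psi_e:(0,\infty)\to\R$ is locally Lipschitz and bounded on $[1,\infty)$, and $\Psi(r)\to+\infty$ as $r\to0$.
\end{itemize}
For all $A,\ell>0$, they are satisfied by
\begin{equation}\label{example}
f_d(r)=1,\qquad f_e(r)=\frac1{r^2},\qquad \psi_e(r)=A\Big(\frac{\ell^2}{r^2}-\frac{\ell^4}{r^4}\Big).
\end{equation}
The model kernels of \cite{KZ} correspond to $A=10$ and $\ell=0.1$.

A state is \emph{collision-free} if $y,x_1,\dots,x_N$ are distinct, and \emph{regular} if in addition $u\ne0$. In a regular state, we say that the driver is \emph{inside the herd} if
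\[ 0<|u|<\max_i|x_i-c|. \]
A \emph{three-level control} is a step function with finitely many switches and with values in $\{0,\pm\bar\kappa\}$, for some $\bar\kappa>0$.

\begin{definition}\label{def:ec}
The herd is \emph{exactly controllable at time $T$} from a given initial state if, for all distinct points $x_1^f,\dots,x_N^f\in\R^2$, there is a three-level control $\kappa^c$ for which the solution of \eqref{sys} satisfies $x_i(T)=x_i^f$ for every $i$.
\end{definition}

This implies controllability, in the sense of \cite[Definition 1.1]{KZ}, to every set with at least $N$ points. For $N\ge2$, our strategy combines three mechanisms.
\begin{itemize}
\item Fast oscillations of $\kappa^c$ create a centrifugal force. This acts as a second control, but it can only push the driver outward.
\item An underdamped driver that is thrown far away comes back at high speed. In this way it enters the herd before the evaders can react.
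\item From inside, a very fast driver strikes the evaders like billiard balls. It cannot turn back freely, so the shots have to be ordered by distance from the barycenter.
\end{itemize}

\subsection{Related works on the herding problem}\label{sec:rel}

Besides \cite{EIZ,KZ}, the closest works are the following.
\begin{itemize}
\item In \cite{KZ2}, guiding problems for large herds are solved numerically by model predictive control and random batches. In \cite{SC}, one herder on a circular or spiral path confines first-order evaders that do not interact with each other.
\item Bressan, Mazzola and Nguyen \cite{BMN} study the control of a set that is moved by one repelling agent.
\item Dorsz and Glass \cite{DG} control $N$ point vortices exactly, in any time, by prescribing the path of one more vortex. Mertz, Nersesyan and Rissel \cite{MNR} prove exact controllability in any time for a large class of singular first-order systems with one fully actuated particle. The ideas of using the singularity to act on one particle at a time, and of passing from approximate to exact control by a topological argument, appear in these papers.
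\item The use of vibrations to produce centrifugal forces is classical; see Bressan and Rampazzo \cite{BR}. So is the approximation of steep potentials by billiards \cite{RRT}. We prove the versions that we need.
\end{itemize}

In \cite{BMN,DG,MNR}, the dynamics are of first order and the controlling agent moves as it likes. In \eqref{sys}, all agents have inertia and the driver has one input for two degrees of freedom. This changes the answer: there is a positive minimal time, and controllability may fail at all times.

\section{Main results: One driver and many evaders}\label{sec:results}

Solutions of \eqref{sys} with bounded controls and collision-free initial data are global and remain collision-free (Lemma \ref{L:wp}).

\subsection{The minimal time}

Let $\gamma=\kappa^p\gamma_m$ and
\[
T_*=\begin{cases}\pi/\sqrt{\gamma-\nu_d^2/4}&\text{if }4\gamma>\nu_d^2,\\ \infty&\text{otherwise.}\end{cases}
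\]
This time does not depend on the number of evaders, on their friction, or on the forces acting on them.

\begin{theorem}\label{T:main}
Suppose that {\rm(A1)--(A3)} hold, and let $N\ge1$.
\begin{enumerate}
\item If $T>T_*$, the herd is exactly controllable at time $T$ from every regular initial state.
\item Let $0<T<T_*$, and fix distinct initial positions and arbitrary initial velocities of the evaders. They can be completed to a regular initial state from which the evaders stay in a fixed bounded set during $[0,T]$, for all $\kappa^c\in L^\infty(0,T)$.
\end{enumerate}
\end{theorem}

Solving $T>T_*$ for $\kappa^p$ answers the short-time question of \cite[Remark 2.2(4)]{KZ} under our assumptions.

\begin{corollary}
Suppose that {\rm(A1)--(A3)} hold, and let $T>0$. If $\kappa^p\gamma_m>\pi^2/T^2+\nu_d^2/4$, the herd is exactly controllable at time $T$ from every regular state. Under the opposite strict inequality, this is false.
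\end{corollary}

\begin{remark}
\begin{enumerate}
\item The control in \cite[Theorem 2.3]{KZ} has two switches and a prescribed level, and we do not recover this feature. Our level and number of switches depend on the data. At a fixed time, the level must depend on the target, by the bounds of Lemma \ref{L:wp}.
\item The divergence of $\Phi$ is also assumed in \cite{KZ}. The positivity, monotonicity and decay of $g$ are additional; there, $f_e\ge0$ and $f_e\to0$ are required. On the other hand, we need no sign or nondegeneracy condition on $f_d-f_e$.
\item The condition $u(0)\ne0$ cannot be removed. If two identical evaders start symmetrically about a driver at rest, then $u\equiv0$ and the control has no effect.
\end{enumerate}
\end{remark}

\subsection{Controllability for any pursuit strength}

In two situations, no relation between $\gamma$ and $\nu_d$ is needed.

\begin{theorem}\label{T:any}
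Suppose that {\rm(A1)--(A3)} hold, and fix a regular initial state.
\begin{enumerate}
\item Let $N=1$ and $x^f\in\R^2$. For all sufficiently large $T$, depending on $x^f$, some three-level control gives $x_1(T)=x^f$.
\item Let $N\ge2$. If the driver starts inside the herd, then the herd is exactly controllable at every sufficiently small time $T>0$.
\end{enumerate}
\end{theorem}

\subsection{A herd that cannot be broken up}

The first part of Theorem \ref{T:any} does not extend to several evaders.

\begin{theorem}\label{T:neg}
Let $N\ge2$ and $\nu_d=\nu_1=\dots=\nu_N=2$. There are $A,\ell>0$ in \eqref{example} and a nonempty open set of regular initial states such that, for every $\kappa^p\le1$ and every locally bounded measurable $\kappa^c$,
\[ \max_i|x_i(t)-c(t)|\le\tfrac14\quad\text{and}\quad |u(t)|\ge\tfrac12\qquad\text{for all }t\ge0. \]
\end{theorem}

For the same kernels and any $\kappa^p>1$, Theorem \ref{T:main} gives exact controllability at all times $T>\pi/\sqrt{\kappa^p-1}$. Hence the condition $4\gamma>\nu_d^2$ cannot be weakened in general, even if the time may depend on the data.

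\section{Proofs of the results}\label{sec:proofs}

The controllability statements for $N\ge2$ are proved in Sections \ref{sec:enter}--\ref{sec:exact}, those for $N=1$ in Section \ref{sec:one}, and the negative statements in Section \ref{sec:neg}. We write $C$ for constants, and
\[ W(x)=\frac1N\sum_{i<k}\Psi(|x_i-x_k|),\qquad\text{so that}\quad G_i=-\nabla_{x_i}W. \]

\subsection{Global well-posedness and a relaxed model}

In the \emph{relaxed model}, the first equation of \eqref{sys} is replaced by
\begin{equation}\label{relaxed}
\mathcal F:=\ddot y+\nu_d\dot y+\kappa^pf_d(|u|)u=a(t)u+b(t)u^\perp,\qquad a,b\in L^\infty(0,T),\quad a\ge0.
\end{equation}
System \eqref{sys} is the case $a=0$.

\begin{lemma}\label{L:wp}
For collision-free initial data, each of the following problems has a unique solution on $[0,T]$, and it has no collisions:
\begin{enumerate}
\item the relaxed model;
\item the evaders' equations with a prescribed path $y\in W^{2,\infty}(0,T)$;
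\item the evaders' equations with $K(x_i-y)$ replaced by given bounded forces.
\end{enumerate}
Positions and velocities are bounded in terms of $T$, the initial data, and the norm of $(a,b)$, of $y$, or of the forces, respectively.
\end{lemma}

\begin{proof}
Both $\Phi$ and $\Psi$ are at least $-C(1+r^2)$ and blow up at $0$. Put $z_i=x_i-y$ and
\[ H=\tfrac12|\dot z|^2+\sum_i\Phi(|z_i|)+W(z)+C_0(1+|z|^2). \]
For large $C_0$, we have $H\ge\frac12(1+|z|^2+|\dot z|^2)$, and a bound on $H$ keeps all mutual distances away from zero. Since $W$ is translation invariant, the singular terms cancel in
\[ \dot H=-\sum_i\dot z_i\cdot(\nu_i\dot z_i+\nu_i\dot y+\ddot y)+2C_0z\cdot\dot z\le C(H+|\dot y|^2+|\ddot y|^2). \]
Gronwall's inequality gives (2). For (1), note that $|\ddot y|\le C(|z|+|\dot y|)$ and use $H+|\dot y|^2$. For (3), use $\frac12|\dot x|^2+W(x)+C_0(1+|x|^2)$.
\end{proof}

We call the solution in (2) the \emph{response} to $y$. The path $y$ is \emph{admissible} if, with this response, $u\ne0$ on $[0,T]$ and $\mathcal F\cdot u\ge0$ almost everywhere. It then solves \eqref{relaxed} with $a=\mathcal F\cdot u/|u|^2$ and $b=\mathcal F\cdot u^\perp/|u|^2$.

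\begin{lemma}\label{L:relax}
Fix a collision-free initial state. Let $Q$ be a compact metric space, and let $q\mapsto(a_q,b_q)\in L^\infty(0,T)^2$ be continuous on $Q$, with $a_q\ge0$. Let $x_q$ denote the evaders in the corresponding relaxed solution. For each $\eta>0$, there are three-level controls $\kappa^c_q$ whose endpoint $\mathcal E(q)=x(T)$ in \eqref{sys} is continuous in $q$ and satisfies $|\mathcal E(q)-x_q(T)|\le\eta$ on $Q$.
\end{lemma}

\begin{proof}
We use a standard consequence of uniqueness and the Arzel\`a--Ascoli theorem. Consider a system that is affine in its inputs, with locally Lipschitz vector fields. If the inputs converge weakly-$*$ in $L^\infty$ and the limit solution exists on $[0,T]$, then the solutions converge uniformly.

Divide $[0,T]$ into $n$ equal intervals, and let $\bar a_q$ be the step function of the averages of $a_q$. The function $\sigma=\sqrt{2\bar a_q}\,\sin(2\pi nt/T)$ vanishes at the nodes and is Lipschitz. Take $\kappa^c=b_q+\dot\sigma$ and $w=\dot y-\sigma u^\perp$. The driver's equation becomes
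\begin{align*}
\dot y&=w+\sigma u^\perp,\\
\dot w&=-\kappa^pf_d(|u|)u+\sigma^2u+b_qu^\perp-\nu_dw-\sigma\big(\nu_du+w-\dot c\big)^\perp.
\end{align*}
This is affine in $(\sigma,\sigma^2,b_q)$. If $n\to\infty$ and $q_n\to q$, these inputs converge weakly-$*$ to $(0,a_q,b_q)$, which gives the relaxed model. By compactness of $Q$, the endpoint error is at most $\eta/2$ for all $q$ once $n$ is large.

Fix such an $n$. The controls depend continuously on $q$ in $L^\infty$, so they have a common bound $\bar\kappa>0$. Divide $[0,T]$ into $n'$ equal intervals. On each of them, replace the control by a pulse of height $\pm\bar\kappa$ followed by zero, with the same integral. The new controls depend continuously on $q$ in $L^1$, so $\mathcal E$ is continuous. The same compactness argument makes the additional error at most $\eta/2$ for large $n'$.
\end{proof}

\subsection{Entering the herd}\label{sec:enter}

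\begin{lemma}\label{L:enter}
Let $N\ge2$ and $T>T_*$. From every regular state, there is an admissible path for which the driver is inside the herd at time $T$.
\end{lemma}

\begin{proof}
Let $\omega=\pi/T_*$ and $\omega_1=\pi/T<\omega$. With $0<4\eta\omega_1^2\le\omega^2-\omega_1^2$, put
\[ \rho(t)=e^{-\nu_dt/2}\big(\sin\omega_1t+\eta\sin^2\omega_1t\big). \]
This function is positive on $(0,T)$ and has simple zeros at $0$ and $T$. A direct calculation gives
\begin{equation}\label{rho}
\ddot\rho+\nu_d\dot\rho+\gamma\rho\ge2\eta\omega_1^2e^{-\nu_dT/2}>0\qquad\text{on }[0,T].
\end{equation}

Let $\bar x$ be the motion of the herd without the driver, and $\bar c$ its barycenter. Choose a unit vector $\be$ with $\be\cdot u(0)>0$ such that the ray $y(0)+[0,\infty)\be$ misses all $x_i(0)$, and the ray $\bar c(T)+(0,\infty)\be$ misses all $\bar x_i(T)$. Let $\bar y$ be a $C^2$ path with the initial position and velocity of the driver, and with
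\[ \bar y(T)=\bar c(T)+\delta\be,\qquad 0<\delta<\max_i|\bar x_i(T)-\bar c(T)|. \]
For small $\eps>0$, define
\[ y=\bar y+\varphi(s)\be,\qquad s=\rho(t)/\eps,\qquad \varphi(s)=\sqrt{1+s^2}-1. \]
This path has the required initial data, and $y(T)=\bar y(T)$.

The distances $|y-\bar x_i|$ are bounded below uniformly in $t$ and small $\eps$. This is clear where $s$ is large. Where $s$ is bounded, $t$ is within $O(\eps)$ of $0$ or $T$, and $y$ is within $O(\eps)$ of $\bar y(0)+[0,\infty)\be$ or $\bar y(T)+[0,\infty)\be$, respectively. Moreover, $|y(t)|\to\infty$ for $0<t<T$. So the repulsion, evaluated in a small tube around $\bar x$, is bounded and tends to zero in $L^1(0,T)$. By Gronwall's inequality, the response converges uniformly to $\bar x$. In particular, the driver is inside the herd at time $T$ for small $\eps$.

It remains to check admissibility. With $\hat u=u/|u|$,
\[ \eps\,\mathcal F\cdot\hat u=\Big[\frac{\varphi''(s)\dot\rho^2}{\eps}+\varphi'(s)(\ddot\rho+\nu_d\dot\rho)\Big]\be\cdot\hat u+\eps\kappa^pf_d(|u|)|u|+O(\eps). \]
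We have $u=s\be+O(1)$. Thus, as $s\to\infty$, uniformly in $t$ and $\eps$,
\[ \be\cdot\hat u\to1,\qquad \varphi'(s)\to1,\qquad \eps\kappa^pf_d(|u|)|u|-\gamma\rho\to0. \]
Since $\varphi''>0$, \eqref{rho} provides $R$ such that $u\ne0$ and $\mathcal F\cdot u>0$ wherever $s\ge R$, for all small $\eps$. Where $s\le R$, the time is within $O(\eps)$ of an endpoint. There $|u|$ is bounded, while $\be\cdot u$, $\dot\rho^2$ and $\varphi''(s)$ have positive lower bounds. The term of order $1/\eps$ dominates, and again $\mathcal F\cdot u>0$.
\end{proof}

\subsection{A billiard model}

Let $N\ge2$, and fix positions $(y^*,x^*)$ with the driver inside the herd. The next definition describes motions on a very short time scale $\tau$, with derivatives denoted by primes.

\begin{definition}
A \emph{play} on $[0,S]$ consists of a $C^1$, piecewise $C^2$ curve $Y$ and continuous piecewise affine curves $X_1,\dots,X_N$, starting at rest from $(y^*,x^*)$. Write $\bar X$ for the barycenter, $U=Y-\bar X$ and $\xi_i=X_i-\bar X$. We require the following.
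\begin{itemize}
\item[(P1)] The points $X_1(\tau),\dots,X_N(\tau)$ are distinct for every $\tau$.
\item[(P2)] No two of the $X_i'$ jump at the same time. When $X_i'$ jumps from $v$ to $w\ne v$, we have $Y=X_i$ and $|v-Y'|=|w-Y'|$. We call this a \emph{hit} of evader $i$.
\item[(P3)] $\operatorname{ess\,inf}\,Y''\cdot U>0$.
\end{itemize}
The play is \emph{clean} if $Y=X_i$ only at the hits of evader $i$.
\end{definition}

Condition (P2) says that $Y'$ lies on the perpendicular bisector of $v$ and $w$. Condition (P3) keeps $U$ away from zero, and between hits it reads $U''\cdot U>0$. A play can always be extended for a short time by $U''=U$, which we call \emph{coasting}. If $U\cdot U'>0$ at the start, coasting satisfies (P3) for any duration, because $|U|^2$ is then convex and increasing.

In the next three lemmas, we are given a play that ends at a time $\tau_0$ with
\begin{equation}\label{inner}
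0<|U|<|\xi_i|.
\end{equation}
Quantities without an argument are evaluated at $\tau_0$, and $v=X_i'$.

\begin{lemma}[Chase]\label{L:chase}
Let $d$ be a unit vector with $d\cdot\xi_i>0$. There is $V>0$ with the following property. If $hp_h\to Vd$ as $h\downarrow0$, then for small $h$ the play extends without hits to the time $\tau_0+h$, at which $Y=X_i$ and $Y'=p_h$.
\end{lemma}

\begin{proof}
By prescribing the polar angle as a function of the radius, we find a smooth arc $\Gamma_0$ on $[0,1]$ from $U$ to $\xi_i$, with $\Gamma_0'\cdot\Gamma_0>0$ and final direction $d$. Let $s''=1+As'^2$ with $s(0)=s'(0)=0$. Then $s'^2=(e^{2As}-1)/A$, so $s$ reaches $1$ with finite speed. For large $A$, the curve $\Gamma=\Gamma_0\circ s$ satisfies
\[ \Gamma''\cdot\Gamma=\Gamma_0'\cdot\Gamma_0+s'^2\big(A\,\Gamma_0'\cdot\Gamma_0+\Gamma_0''\cdot\Gamma_0\big)>0. \]
After a linear change of parameter, $\Gamma$ is defined on $[0,1]$, with $\Gamma'(0)=0$ and $\Gamma'(1)=Vd$ for some $V>0$. Set $U(\tau_0+ht)=\Gamma(t)+P_h(t)$, where the cubic $P_h$ is determined by
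\[ P_h(0)=0,\quad P_h'(0)=hU',\quad P_h(1)=h\xi_i',\quad P_h'(1)=h(p_h-\bar X')-Vd. \]
Then $P_h\to0$ in $C^2$, which gives (P3). The evaders move by $O(h)$, which gives (P1).
\end{proof}

If $hw_h\to2Vd$, we may take $p_h=(v+w_h)/2$ and give the evader the new velocity $w_h$. We call this a \emph{head-on hit}. At such a hit, $|\xi_i|^2-|U|^2$ vanishes and has the right derivative $\xi_i(\tau_0+h)\cdot(w_h-v)>0$. So \eqref{inner} holds again after any sufficiently short coasting.

\begin{lemma}[Launch]\label{L:launch}
Let $S>\tau_0$ and $x_i^f\in\R^2$, and let finitely many lines in $\R^2$ be given. The play can be extended by an arbitrarily short time, with two hits of evader $i$ and no others, so that at the end:
\begin{itemize}
\item each evader is arbitrarily close to its position at $\tau_0$, the driver is arbitrarily close to evader $i$, and $U\cdot U'>0$;
\item the velocity of evader $i$ lies on none of the lines, and would carry it to $x_i^f$ at time $S$.
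\end{itemize}
\end{lemma}

\begin{proof}
Choose $d$ with $d\cdot\xi_i>0$, parallel neither to $\xi_i$ nor to any of the lines. Make a head-on hit with outgoing velocity $v_1=2Vd/h$, and coast. At a later time $\tau$, the velocity that would lead to the target is
\[ w(\tau)=\frac{x_i^f-X_i(\tau)}{S-\tau}=v_1+\frac{D}{S-\tau}. \]
Here $D$ does not depend on $\tau$, and $D/|D|\to-d$ as $h\to0$. Fix a small $h$. Each of the lines then contains $w(\tau)$ for at most one $\tau$. Stop coasting at a time $\tau'$ different from these values. Take it so close to the hit that the evader has hardly moved, \eqref{inner} holds, and $\xi_i(\tau')$ is not parallel to $D$.

There is a unit vector $d'\perp D$ with $d'\cdot\xi_i(\tau')>0$. Apply Lemma \ref{L:chase} at time $\tau'$ with this direction, its constant $V'$, a small step $k$, and
\[ p_k=\tfrac12\big(v_1+w(\tau'+k)\big)+V'd'/k. \]
This vector lies on the bisector of $v_1$ and $w(\tau'+k)$, so the evader may be given the velocity $w(\tau'+k)$. For small $k$, this velocity avoids the lines, and $U\cdot U'>0$ just after the hit. We finish with a short coasting.
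\end{proof}

Successive launches can reach evaders at strictly increasing distances from the barycenter. The next lemma is used to handle equal distances, which always occur when $N=2$.

\begin{lemma}[Shift]\label{L:shift}
Let $J\cdot\xi_i>0$, with $J$ not parallel to $\xi_i$, and suppose that the segment from $X_i$ to $X_i+J$ contains no other evader. For every $\eta>0$, the play can be extended so that evader $i$ ends within $\eta$ of $X_i+J$, the others end within $\eta$ of their positions at $\tau_0$, and the final value of $|U|$ is at most $|\xi_i(\tau_0)|+\eta$.
\end{lemma}

\begin{proof}
Near one of the vectors $\pm\xi_i^\perp/|\xi_i|$, there is a unit vector $d$ with
\[ 0<d\cdot\xi_i<\frac{2(d\cdot J)(J\cdot\xi_i)}{N|J|^2}. \]
Take $V$ from Lemma \ref{L:chase}, and let $\lambda=2V(d\cdot J)/|J|^2>0$. Then $Vd$ lies on the bisector of $0$ and $\lambda J$. Let $p_h$ be the projection of $Vd/h$ onto the bisector of $v$ and $\lambda J/h$. We have $hp_h\to Vd$, so we can hit the evader and give it the velocity $\lambda J/h$.

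Let $U_1$ and $U_1'$ be the values of $U$ and $U'$ just after the hit. Then
\[ hU_1'\cdot U_1\to(Vd-\lambda J/N)\cdot\xi_i<0. \]
In complex notation, $\zeta=U_1'/U_1$ therefore has negative real part for small $h$. With $t$ the time since the hit, continue along the spiral
\[ U=U_1e^{\zeta s(t)},\qquad s(t)=A^{-1}\log(1+At),\qquad 0\le t\le h/\lambda. \]
Along it, $|U|$ decreases, and $U''\cdot U=|U|^2s'^2\big(\operatorname{Re}(\zeta^2)-A\operatorname{Re}\zeta\big)>0$ for large $A$. During this time evader $i$ moves by $J$. All other displacements of evaders are $O(h)$, so (P1) holds for small $h$.
\end{proof}

\begin{proposition}\label{P:play}
For all distinct points $x_1^f,\dots,x_N^f$, there is a clean play on some interval $[0,S]$ with $X(S)=x^f$, in which every evader is hit.
\end{proposition}

\begin{proof}
We give the evaders their final velocities $w_i$ one after another. Whenever Lemma \ref{L:launch} is applied to evader $i$, we exclude the lines
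\begin{equation}\label{lines}
w_k+\R(x_i^f-x_k^f)
\end{equation}
for all evaders $k$ that already have their final velocity.

\emph{The case $N\ge3$.} Initially, \eqref{inner} holds for some $i$. A shift of this evader by $J$ changes the distances from the barycenter, up to small errors, into
\[ |\xi_i+(1-1/N)J|\qquad\text{and}\qquad|\xi_k-J/N|,\quad k\ne i. \]
For large $|J|$, they all exceed $|\xi_i|$, and the first is strictly the largest because $1-1/N>1/N$. If $J$ avoids finitely many lines, the others are distinct, and Lemma \ref{L:shift} applies as soon as $J\cdot\xi_i>0$. After this shift and a relabeling,
\[ 0<|U|<|\xi_1|<\dots<|\xi_N|. \]
Fix any later time $S$, and launch the evaders $1,\dots,N$ in this order. After the $i$-th launch, $|U|$ is close to $|\xi_i|$, so \eqref{inner} holds for the next evader.

\emph{The case $N=2$.} Here $\xi_1=-\xi_2$, so \eqref{inner} holds for both evaders at once. Shifts with small $\eta$ preserve it, since $|\xi_i+J/2|>|\xi_i|$. After shifting evader $1$ if necessary, we have $X_1\ne x_1^f$. A shift of evader $2$ can triple the length of $X_2-X_1$ and turn it by $\pm\pi/3$, up to small errors, while $X_1$ hardly moves. After at most two such shifts, $(x_1^f-X_1)\cdot\xi_1>0$.

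Let $d$ be the direction of $x_1^f-X_1$. Make a head-on hit of evader $1$ whose outgoing velocity has length $2V/h$ and points exactly at $x_1^f$. Let $S$ be its arrival time. After a short coasting \eqref{inner} holds, and we launch evader $2$.

In both cases, the driver coasts from the last launch until $S$. During this period,
\[ X_i-X_k=x_i^f-x_k^f-(S-\tau)(w_i-w_k)\ne0, \]
because the lines \eqref{lines} were excluded. So we have a play with $X(S)=x^f$.

To make it clean, let $\tau_j$ be the times of the hits and put $\chi(\tau)=\tau^2\prod_j(\tau-\tau_j)^2$. For small $z\in\R^2$, the pair $(Y+\chi z,X)$ is still a play. There are no unwanted meetings at the zeros of $\chi$. A meeting at another time requires $z=(X_i(\tau)-Y(\tau))/\chi(\tau)$. Such $z$ lie on countably many Lipschitz arcs, so almost every $z$ avoids them.
\end{proof}

\subsection{Controllability of the evaders' positions}\label{sec:exact}

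We now realize a play in the system \eqref{sys}. The deflection at a hit is very sensitive to the impact parameter. We therefore treat these parameters as unknowns, and determine them in the same fixed point argument that corrects the endpoint.

\begin{proposition}\label{P:exact}
Let $N\ge2$. Suppose that there is an admissible path $\tilde y$, with response $\tilde x$, for which the driver is inside the herd at time $T$. Then the herd is exactly controllable at time $T$ from the same initial state.
\end{proposition}

\begin{proof}
Let $(Y,X)$ be the clean play from $(\tilde y(T),\tilde x(T))$ to $x^f$ given by Proposition \ref{P:play}. Let $\tau_1<\dots<\tau_m$ be the times of its hits, $i_j$ the evaders that are hit, and $v_j$ their incoming velocities. Put $L=\|Y''\|_\infty$. We fix $\delta>0$ small in terms of the play, and then $\varrho>0$ small in terms of the play and $\delta$.

\medskip\noindent\emph{Step 1: A family of plays.}
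Let $I_j=[\tau_j-\delta,\tau_j+\delta]$. Let $\chi_j$ be smooth cutoffs, equal to $1$ on $I_j$, with disjoint supports in $(0,S)$. The parameter set is
\[ Q=\{(q,\beta)\in\R^{2N}\times\R^m:\ |q-x^f|\le\varrho,\ \max_j|\beta_j|\le\varrho\}. \]
Let $X_i^q$ follow $X_i$ up to its last hit, and then move with constant velocity to reach $q_i$ at time $S$. The incoming velocities $v_j$ are unchanged; call the outgoing ones $w_j(q)$. Let $p_j(q)$ be the projection of $Y'(\tau_j)$ onto the bisector of $v_j$ and $w_j(q)$, and let $n_j(q)=(v_j-p_j)^\perp/|v_j-p_j|$. Define
\[ Y^{q,\beta}(\tau)=Y(\tau)+\sum_j\chi_j(\tau)\Big[(\tau-\tau_j)\big(p_j(q)-Y'(\tau_j)\big)+\beta_jn_j(q)\Big]. \]
Since $\varrho$ is small, $(Y^{q,0},X^q)$ is a play, with (P1) and (P3) uniform in $q$. Also, $|Y^{q,\beta}-X_i^q|$ is bounded below, uniformly on $Q$, outside the intervals $I_j$ with $i_j=i$. On $I_j$, with $t=\tau-\tau_j$,
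\[ Y^{q,\beta}=Y(\tau_j)+tp_j+\beta_jn_j+R_j(t),\qquad |R_j''|\le L,\quad |R_j(t)|\le Lt^2/2. \]

Let $\Theta_j(q)$ be the oriented angle between the values of $X^q_{i_j}-Y^{q,0}$ at the two ends of $I_j$, that is,
\[ \text{from}\quad-\delta(v_j-p_j)-R_j(-\delta)\quad\text{to}\quad\delta(w_j-p_j)-R_j(\delta). \]
The vectors $v_j-p_j$ and $w_j-p_j$ are different and have the same length. Hence $|\Theta_j(q)|\le\pi-2\alpha$ for some $\alpha>0$ that depends only on the play, and $\Theta_j$ is continuous.

If the evader were not deflected, its position relative to the driver on $I_j$ would be
\begin{equation}\label{miss}
t(v_j-p_j)-\beta_jn_j-R_j(t).
\end{equation}
The component of this vector along $v_j-p_j$ has the sign of $t$. For $\beta_j\ne0$, the curve \eqref{miss} therefore avoids the origin. As $\delta$ and $\varrho/\delta$ are small, the increment of its argument over $I_j$ is within $\alpha$ of $\pi\operatorname{sgn}\beta_j$.

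\medskip\noindent\emph{Step 2: The fixed point.}
For small $\eps>0$, put $t_\eps=T-\eps S$. Let $y=\tilde y$ on $[0,t_\eps]$, and
\[ y(t_\eps+\eps\tau)=Y^\eps(\tau):=Y^{q,\beta}(\tau)+\tilde y(t_\eps)-\tilde y(T)+\eps\tau\dot{\tilde y}(t_\eps),\qquad0\le\tau\le S. \]
This path belongs to $W^{2,\infty}(0,T)$ and depends continuously on $(q,\beta)$. Let $x$ be its response. Then $X^\eps(\tau)=x(t_\eps+\eps\tau)$ solves
\begin{equation}\label{scaled}
(X_i^\eps)''=\eps^2\big[K(X_i^\eps-Y^\eps)+G_i(X^\eps)\big]-\eps\nu_i(X_i^\eps)',
\end{equation}
with initial data that tend to $(\tilde x(T),0)$ as $\eps\to0$. By Lemma \ref{L:wp}, $X^\eps_{i_j}-Y^\eps$ never vanishes. The increment $\Theta_j^\eps(q,\beta)$ of its argument over $I_j$ is thus continuous on $Q$.

Choose $r_*>0$ smaller than the minimum of $|u|$ along $(\tilde y,\tilde x)$, and smaller than the minimum of $|U|$ over all the plays $(Y^{q,0},X^q)$. From $(y,x)$ we define
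\[ a=\frac{(\mathcal F\cdot u)_+}{\max(|u|,r_*)^2},\qquad b=\frac{\mathcal F\cdot u^\perp}{\max(|u|,r_*)^2}. \]
These depend continuously on $(q,\beta)$ in $L^\infty$. Lemma \ref{L:relax} with $\eta=\eps$ gives three-level controls with a continuous endpoint map $\mathcal E_\eps:Q\to\R^{2N}$, and
\begin{equation}\label{close}
|\mathcal E_\eps(q,\beta)-X^\eps(S)|\le\eps\quad\text{whenever $y$ is admissible and $|u|\ge r_*$.}
\end{equation}
Compose the map
\[ (q,\beta)\mapsto\Big(q+x^f-\mathcal E_\eps(q,\beta),\ \big(\beta_j-\Theta_j^\eps(q,\beta)+\Theta_j(q)\big)_{j}\Big) \]
with the nearest-point projection onto $Q$. By Brouwer's theorem, the composition has a fixed point. At a fixed point,
\begin{equation}\label{signs}
\beta_j>-\varrho\ \Longrightarrow\ \Theta_j^\eps\le\Theta_j(q),\qquad\qquad \beta_j<\varrho\ \Longrightarrow\ \Theta_j^\eps\ge\Theta_j(q).
\end{equation}
Take a sequence $\eps\to0$ along which fixed points $(q^\eps,\beta^\eps)$ converge to some $(q,\beta)$. From now on, $Y^\eps$ and $X^\eps$ refer to these fixed points, and we pass to subsequences freely.

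\medskip\noindent\emph{Step 3: The driver does not miss.}
We prove by induction on $j$ that $\beta_j=0$, that $X^\eps\to X^q$ uniformly on $[0,\tau_j+\delta]$, and that the velocities converge at $\tau_j+\delta$.

By \eqref{scaled}, the evaders converge in $C^1$ to motions with constant velocity, as long as these motions stay apart from each other and from $Y^{q,\beta}$. So the induction hypothesis, or the initial data if $j=1$, gives convergence to $X^q$ up to the time $\tau_j-\delta$, including the velocities at that time.

If $\beta_j\ne0$, the same argument shows that $X^\eps_{i_j}-Y^\eps$ converges on $I_j$ to \eqref{miss}. For $\beta_j>0$ this gives $\lim\Theta_j^\eps\ge\pi-\alpha$, and for $\beta_j<0$ it gives $\lim\Theta_j^\eps\le-\pi+\alpha$. Both contradict \eqref{signs}. Hence $\beta_j=0$, and \eqref{signs} yields
\begin{equation}\label{angle}
\Theta_j^\eps=\Theta_j(q^\eps)\qquad\text{for small }\eps.
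\end{equation}

\medskip\noindent\emph{Step 4: The hit is elastic.}
On $I_j$, put
\[ Z_\eps=X^\eps_{i_j}-Y^\eps,\qquad E_\eps=\tfrac12|Z_\eps'|^2+\eps^2\Phi(|Z_\eps|),\qquad E_0=\tfrac12|v_j-p_j(q)|^2. \]
The number $E_0$ lies between positive constants that depend only on the play. Fix $r_0\le1$ such that, at every hit of the play, all other evaders are farther than $3r_0$ from the driver. As long as $|Z_\eps|\le r_0$, the other evaders stay away from both the driver and evader $i_j$, and they converge in $C^1$ to the curves $X_k^q$. During this time,
\[ Z_\eps''=\eps^2K(Z_\eps)+B_\eps,\qquad |B_\eps|\le L+C\eps(1+|Z_\eps'|),\qquad E_\eps'=B_\eps\cdot Z_\eps'. \]
At the left end of $I_j$, we have $E_\eps=E_0+O(\delta)+o(1)$ and $|Z_\eps|=O(\delta)+o(1)$. Since $\Phi\ge0$ on $(0,1]$ and $\delta$ is small, a continuity argument gives, on all of $I_j$ and for small $\eps$,
\[ E_0/2\le E_\eps\le2E_0,\qquad |Z_\eps'|\le C,\qquad |B_\eps|\le L+1,\qquad |Z_\eps|\le C\delta<r_0. \]
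The constants do not depend on $\delta$. Along a subsequence, $Z_\eps\to Z$ uniformly. Before $\tau_j$ the limit is $X^q_{i_j}-Y^{q,0}$, so $Z(\tau_j)=0$.

We have to exclude that the evader sticks to the driver. Integrating the inequality
\[ |Z_\eps|''\ge\eps^2g(|Z_\eps|)-(L+1) \]
shows that $\eps^2g(|Z_\eps|)$ is bounded in $L^1(I_j)$. Since $g$ is nonincreasing near $0$, we have $\Phi(r)\le\Phi(\eta)+\eta g(r)$ for all $r\le1$ and all small $\eta$. It follows that $\eps^2\Phi(|Z_\eps|)\to0$ in $L^1(I_j)$. On the other hand,
\[ \tfrac12\big(|Z_\eps|^2\big)''\ge|Z_\eps'|^2-(L+1)|Z_\eps|\ge E_0-2\eps^2\Phi(|Z_\eps|)-C\delta. \]
As $\delta$ is small, $(|Z|^2)''\ge E_0$ in the sense of distributions. Thus $|Z|^2$ is strictly convex, and $\tau_j$ is its only zero.

By \eqref{scaled}, the velocity of evader $i_j$ therefore converges to a constant $\tilde w$, locally uniformly on $(\tau_j,\tau_j+\delta]$. The functions $E_\eps$ are uniformly Lipschitz and converge to $\frac12|Z'|^2$ away from $\tau_j$. Hence $|\tilde w-p_j|=|v_j-p_j|$. So the two points
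\[ Z(\tau_j+\delta)=\delta(\tilde w-p_j)-R_j(\delta)\qquad\text{and}\qquad\delta(w_j-p_j)-R_j(\delta) \]
lie on the circle with center $-R_j(\delta)$ and radius $\delta|v_j-p_j|$. This circle encloses the origin, and by \eqref{angle} the two points lie on the same ray from the origin. They must coincide, so $\tilde w=w_j(q)$. This completes the induction.

\medskip\noindent\emph{Step 5: Exactness.}
We now have $Y^\eps\to Y^{q,0}$ in $W^{2,\infty}$ and $X^\eps\to X^q$ uniformly on $[0,S]$. For small $\eps$, it follows that $|u|\ge r_*$, and (P3) gives
\[ \mathcal F\cdot u=\eps^{-2}(Y^\eps)''\cdot u+O(\eps^{-1})>0\qquad\text{a.e. on }[t_\eps,T]. \]
By \eqref{close}, $\mathcal E_\eps(q^\eps,\beta^\eps)\to q$. Thus $q^\eps+x^f-\mathcal E_\eps(q^\eps,\beta^\eps)$ tends to $x^f$, the center of the ball, and the projection does not move it when $\eps$ is small. The fixed point equation then reads $\mathcal E_\eps(q^\eps,\beta^\eps)=x^f$.
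\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}(1) for $N\ge2$, and of Theorem \ref{T:any}(2)]
The first follows from Lemma \ref{L:enter} and Proposition \ref{P:exact}. For the second, the solution with $\kappa^c=0$ keeps the driver inside the herd for a short time, and Proposition \ref{P:exact} applies to it.
\end{proof}

\subsection{The case of one evader}\label{sec:one}

A single evader is its own barycenter, so the driver is never inside the herd and a separate argument is needed.

\begin{proof}[Proof of Theorem \ref{T:main}(1) for $N=1$, and of Theorem \ref{T:any}(1)]
We treat together case (I), where $T>T_*$ is given, and case (II), where $T$ may be taken large. Write $x=x_1$ and $u=r\be(\theta)$, with $\be(\theta)=(\cos\theta,\sin\theta)$. In the relaxed model, we may prescribe $\theta\in C^2$ instead of $b$. The remaining equations are
\begin{equation}\label{polar}
\begin{aligned}
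\ddot x+\nu_1\dot x&=-g(r)\be(\theta),\\
\ddot r+\nu_d\dot r+\kappa^pf_d(r)r&=(a+\dot\theta^2)r+g(r)-(\nu_d-\nu_1)\dot x\cdot\be(\theta),
\end{aligned}
\end{equation}
and $b$ is recovered from $rb=r\ddot\theta+(2\dot r+\nu_dr)\dot\theta+(\nu_d-\nu_1)\dot x\cdot\be(\theta)^\perp$. Solutions of \eqref{polar} are global with $r>0$. Indeed, the singular terms cancel in the derivative of
\[ H=\tfrac12\dot r^2+\Phi(r)+C_0(1+r^2)+|\dot x+\dot r\be(\theta)|^2, \]
so that $\dot H\le CH$.

We use the following fact twice.
\begin{itemize}
\item[(E)] If $a\equiv A$ on $[t',t'']$ and $A\to\infty$, then $r(t'')\to\infty$ and $\int_{t'}^{t''}g(r)\,dt\to0$. This is uniform for regular states at time $t'$ in a compact set.
\end{itemize}
To see this, note that $g(r)$ and $\dot x$ are bounded while $r\ge r(t')/2$. Then $\ddot r+\nu_d\dot r\ge c_1A$ for large $A$, and so $r(t)\ge r(t')-C(t-t')+c_2A(t-t')^2$, with $c_1,c_2>0$. For large $A$, this lower bound stays above $r(t')/2$, and (E) follows.

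\medskip\noindent\emph{The endpoint.}
With $k(s)=(1-e^{-\nu_1s})/\nu_1$,
\[ x(T)=x(0)+k(T)\dot x(0)-\int_0^Tk(T-t)g(r)\be(\theta)\,dt. \]
Put $\hat x=x(0)+k(T')\dot x(0)$, where $T'=T$ in case (I) and $T'=\infty$ in case (II). The function $x(t)+k(T'-t)\dot x(t)$ has the nonzero derivative $-k(T'-t)g(r)\be(\theta)$. After using $\kappa^c=0$ for a short time and restarting the clock, we may therefore assume that $\hat x\ne x^f$. Write $x^f=\hat x-D\be(\vartheta_0)$ with $D>0$.

In case (I), choose $\gamma'\in(\nu_d^2/4,\gamma)$ and $t_1>0$ such that
\[ t_2:=t_1+\pi/\omega'<T,\qquad\omega'=\sqrt{\gamma'-\nu_d^2/4}. \]
In case (II), let $t_1=1$. For $|\vartheta-\vartheta_0|\le\pi/4$, choose $\theta\in C^2$ with the given initial data and with $\theta=\vartheta$ for $t\ge t_1$, depending continuously on $\vartheta$. Let $a=A$ on $[0,t_1]$ and $a=\lambda\ge0$ afterward. By (E), for large $A$, and for large $T$ in case (II),
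\begin{equation}\label{end1}
\big|x(T)-\hat x+I(\vartheta,\lambda)\be(\vartheta)\big|\le D/10,\qquad I(\vartheta,\lambda):=\int_{t_1}^Tk(T-t)g(r)\,dt.
\end{equation}
We claim that we can also arrange $I(\vartheta,0)\ge2D$ for all these $\vartheta$.

\medskip\noindent\emph{The claim in case (I).}
Let $\lambda=0$ and $P=\int_{t_1}^{t_2}g(r)\,dt$. On $[t_1,t_2]$, we have $|\dot x|\le C+P$ and $\kappa^pf_d(r)r\ge\gamma'r-C$, with $C$ independent of $A$ and $\vartheta$. Hence
\[ \ddot r+\nu_d\dot r+\gamma'r\le g(r)+C(1+P). \]
The Duhamel kernel $e^{-\nu_ds/2}\sin(\omega's)/\omega'$ is nonnegative for $0\le s\le\pi/\omega'$. Therefore
\[ 0<r(t_2)\le-e^{-\nu_d\pi/(2\omega')}r(t_1)+C(1+P). \]
By (E), $P\to\infty$ as $A\to\infty$, uniformly in $\vartheta$. The claim follows from $I(\vartheta,0)\ge k(T-t_2)P$.

\medskip\noindent\emph{The claim in case (II).}
Fix $A$ as required for \eqref{end1}, let $\lambda=0$, and suppose that $\int_{t_1}^\infty g(r)\,dt<\infty$. Then $\dot x$ is bounded, and for every $\eta>0$,
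\[ |\ddot r+\nu_d\dot r+\gamma r|\le g(r)+\eta r+C_\eta. \]
The Duhamel kernel of the left-hand side and its derivative decay exponentially. Taking $\eta$ small, we find that $r$ and $\dot r$ are bounded. Then $\frac{d}{dt}\Phi(r)=-g(r)\dot r$ is integrable, so $r$ is also bounded away from zero. Since $g>0$, this contradicts the finiteness of the integral. Thus $I(\vartheta,0)$ increases to infinity with $T$, uniformly in $\vartheta$ by Dini's theorem. The claim holds for all large $T$.

\medskip\noindent\emph{Conclusion.}
With $A$ and $T$ fixed, (E) provides $\Lambda$ such that $I(\vartheta,\Lambda)\le D/10$ for all $\vartheta$ in our range. Apply Lemma \ref{L:relax} with $\eta=D/10$ on the rectangle $|\vartheta-\vartheta_0|\le\pi/4$, $0\le\lambda\le\Lambda$. By \eqref{end1}, the continuous functions $(\mathcal E-x^f)\cdot\be(\vartheta)^\perp$ and $(\mathcal E-x^f)\cdot\be(\vartheta)$ differ by at most $D/5$ from
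\[ D\sin(\vartheta_0-\vartheta)\qquad\text{and}\qquad D\cos(\vartheta_0-\vartheta)-I(\vartheta,\lambda), \]
respectively. The first has opposite signs on the sides $\vartheta=\vartheta_0\pm\pi/4$, and the second on the sides $\lambda=0$ and $\lambda=\Lambda$. By the Poincar\'e--Miranda theorem they have a common zero, and there $\mathcal E=x^f$.
\end{proof}

\subsection{Obstructions to controllability}\label{sec:neg}

Both negative results rely on the fact that $\kappa^c$ does not appear in $u\cdot\ddot u$.

\begin{proof}[Proof of Theorem \ref{T:main}(2)]
As long as $\min_i|y-x_i|\ge1$, the repulsive forces are bounded by $\sup_{r\ge1}g(r)$. Lemma \ref{L:wp}(3) then gives $|x_i|+|\dot x_i|\le C_1$. Since $\sum_iG_i=0$, we also have $|\ddot c+\nu_d\dot c|\le C_2$. These constants do not depend on the driver or on the control.

As $T<T_*$, there is $\gamma'>\max(\gamma,\nu_d^2/4)$ such that $\omega'=\sqrt{\gamma'-\nu_d^2/4}<\pi/T$. Choose $R\ge2C_1+2$ with $\kappa^pf_d(r)r+C_2\le\gamma'r$ for $r\ge R$. For large $A$, the function
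\[ \underline r(t)=Ae^{-\nu_dt/2}\cos\big(\omega'(t-T/2)\big) \]
exceeds $R$ on $[0,T]$. Start the driver so that $r=|u|$ has the same initial value and derivative as $\underline r$.

We always have $\ddot r\ge\ddot u\cdot u/r$. Hence, as long as $r\ge R$ and $\min_i|y-x_i|\ge1$,
\[ \ddot r+\nu_d\dot r+\gamma'r\ge0. \]
The function $\underline r$ solves the corresponding equation, whose Duhamel kernel is nonnegative on $[0,T]$. So $r\ge\underline r>R$, and $|y-x_i|\ge r-2C_1\ge2$. Both conditions therefore persist up to time $T$, and $|x_i|\le C_1$ for every control.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:neg}]
Let $\xi_i=x_i-c$. On the set of distinct points with $\sum_i\xi_i=0$, define
\[ W_0(\xi)=\frac{\ell^2}N\sum_{i<k}\Big(\log\frac{|\xi_i-\xi_k|}\ell+\frac{\ell^2}{2|\xi_i-\xi_k|^2}\Big). \]
This function is smooth and has compact sublevel sets. By Sard's theorem, it has a regular value $w_0>\min W_0$. Fix $w_1>w_0$. Changing $\ell$ only rescales $\xi$ and $W_0$, so we can choose $\ell$, $w_0$ and $w_1$ such that
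\[ \Sigma:=\{W_0\le w_1\}\subset\{\max_i|\xi_i|\le1/4\}. \]
We argue on a time interval $[0,t]$ on which $\xi\in\Sigma$ and $|u|\ge1/2$.

\medskip\noindent\emph{The driver stays outside.}
We have
\[ \ddot u=-\kappa^pu+\kappa^cu^\perp-2\dot u+\frac1N\sum_iK(u-\xi_i). \]
The identity $2u\cdot(u-\xi_i)-|u-\xi_i|^2=|u|^2-|\xi_i|^2$ gives $u\cdot K(u-\xi_i)\ge1/2$. Since $\kappa^p\le1$, the quantity $\mu=u\cdot\dot u+|u|^2$ satisfies
\[ \dot\mu+2\mu\ge|\dot u+u|^2+\tfrac12\ge\tfrac12,\qquad\frac d{dt}|u|^2+2|u|^2=2\mu. \]
Thus the pair of inequalities $\mu>1/4$ and $|u|>1/2$ is preserved.

\medskip\noindent\emph{The herd stays together.}
We have $\ddot\xi=-A\nabla W_0(\xi)-2\dot\xi+F$, where $|F|\le4\sqrt N$ because $|y-x_i|\ge1/4$. We use a modified energy of the type in \cite{HJ},
\[ \mathcal L=\tfrac12|\dot\xi|^2+AW_0+\alpha\nabla W_0\cdot\dot\xi, \]
where $\alpha>0$ satisfies $\alpha\|\nabla^2W_0\|\le1/2$ on $\Sigma$. Then
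\begin{align*}
\dot{\mathcal L}&=-2|\dot\xi|^2+F\cdot\dot\xi+\alpha\nabla^2W_0[\dot\xi,\dot\xi]-\alpha A|\nabla W_0|^2+\alpha\nabla W_0\cdot(F-2\dot\xi)\\
&\le-|\dot\xi|^2-\alpha A|\nabla W_0|^2+C_3,
\end{align*}
with $C_3$ independent of $A$. Suppose that $\mathcal L=Aw_0$. If $|\dot\xi|^2>C_3$, the last expression is negative. Otherwise $W_0=w_0+O(1/A)$. Since $w_0$ is a regular value, $|\nabla W_0|$ is then bounded below, and the expression is again negative for large $A$. So $\mathcal L<Aw_0$ is preserved. For large $A$, this inequality implies $W_0\le w_0+O(1/A)<w_1$.

Now take initial data with
\[ W_0<w_0,\qquad\mathcal L<Aw_0,\qquad\mu>1/4,\qquad|u|>1/2. \]
They form an open set. It contains the state at rest in which $\xi$ minimizes $W_0$ and $|u|=1$. By the two estimates above, neither $W_0=w_1$ nor $|u|=1/2$ is ever reached.
\end{proof}

\section{Conclusions and open problems}\label{sec:con}

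Under (A1)--(A3), circumvention alone places any number of evaders exactly, as soon as the driver is underdamped and the time exceeds $T_*$. For several evaders, only the entry into the herd takes time. Three questions are left open.

\subsection{The critical time}
Theorem \ref{T:main} does not cover $T=T_*<\infty$. The answer there may depend on how $f_d$ approaches $\gamma_m$.

\subsection{Prescribed control bounds}
Our controls are large and switch often, and the proof gives no estimate of either feature. We do not know whether an underdamped driver can place $N$ evaders in long time with a level $\bar\kappa$ fixed in advance.

\subsection{Final velocities}
The evaders pass through their targets at high speed. It would be useful to know whether the scalar control can also bring them to rest there, and how much more time this requires.

\end{document}
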